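\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\hbeta}{\hat{\beta}}
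\newcommand{\hgamma}{\hat{\gamma}}
\newcommand{\hzeta}{\hat{\zeta}}
\newcommand{\hu}{\hat{u}}
\newcommand{\veps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Estimator Augmentation for General Designs\\ and Convex Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To describe the sampling distribution of a penalized least-squares estimator $\hbeta$ in high
dimensions, one can augment it with the subgradient $S$ of the penalty. Zhou and Min found the
joint density of $(\hbeta,S)$ for the block Lasso, under general-position conditions on the design
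that force the solution to be unique. We remove all of these conditions, together with the
restriction to block norms. One determinantal formula gives the density for every design when the
penalty is a sum of $\ell_\alpha$-norms of linear maps and a polyhedral function, for every design
when it is convex and semialgebraic, and for almost every design when it is any closed convex
function whose set of minimizers has dimension less than the sample size. In the first two cases
the solution need not be unique. In the third, an example shows that ``almost every'' cannot be
replaced by ``every''. As applications, we obtain exact post-selection intervals for the block
Lasso without randomization, and the exact finite-sample density of a de-biased convex penalized
estimator under a Gaussian design.
\end{abstract}

\section{Introduction}

Data sets with more predictors than observations are now routine, and penalized least squares is
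the usual way to fit a linear model to them. Assessing the uncertainty of such a fit is much
harder than computing it. One line of work corrects the bias of the estimator and appeals to a
normal limit \citep{ZhangZhang14,MitraZhang16}. Another conditions on the selected model
\citep{Lee16,Yang16}. A third simulates from an estimated sampling distribution \citep{Zhou14}.
Each stands to gain from an exact description of the law of the estimator in finite samples.

\subsection{Group inference}

Let $y=X\beta_0+\veps$, where $X\in\R^{n\times p}$ is nonzero and $\veps$ has a Lebesgue density
on $\R^n$. For $\lambda>0$ and a closed proper convex penalty $P:\R^p\to(-\infty,\infty]$, consider
\begin{equation}\label{eq:program}
\hbeta\in\argmin_{\beta\in\R^p}\left\{\frac{1}{2n}\|y-X\beta\|^2+\lambda P(\beta)\right\}.
\end{equation}
For inference about groups of coefficients, the leading example is the block Lasso,
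\begin{equation}\label{eq:block}
P(\beta)=\sum_{j=1}^J w_j\|\beta_{(j)}\|_\alpha,\qquad w_j>0,\quad\alpha\in[1,\infty],
\end{equation}
where the blocks $\beta_{(j)}\in\R^{p_j}$ partition $\beta$. The case $\alpha=2$ is the group Lasso
of \citet{YuanLin06}.

Estimator augmentation, introduced for the Lasso by \citet{Zhou14}, studies $\hbeta$ jointly with
the subgradient $S$ that certifies its optimality. The main theorem of
\citet[Theorem~3.3]{ZhouMin17}\footnote{Numbers and hypotheses refer to the arXiv version of
October 2016. The journal version also treats a scaled block Lasso, which we do not consider.}
gives the joint density for \eqref{eq:block} with $p\geq n$ and $1<\alpha<\infty$. It assumes that
(i) any $n$ columns of $X$ are linearly independent, (ii) every $p_j\leq n$, and (iii) the weighted
columns are in blockwise general position, a requirement imposed at every possible value of $S$.
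The Jacobian is expressed through a local parameterization of the sample space. Zhou and Min also
cover designs of full column rank, and they cover $\alpha=\infty$ assuming (i) and uniqueness for
almost all $y$. They remark that their differential calculation can be adapted when (i) fails, and
that the change of variables rests on almost-everywhere uniqueness.

Standard uses of the group Lasso violate these conditions. Two factors coded by full sets of
indicators have linearly dependent columns. Overlapping groups are fitted by duplicating columns
\citep{Obozinski11}, and the solution can then be non-unique with positive probability
(Example~\ref{ex:cycle}).

Later work has gone in two directions. \citet{Tian16} derive densities for a broad class of convex
programs by adding a random linear term and, where needed, a ridge term, and they relate the
Jacobian to the Weyl--Steiner tube formula. \citet{Panigrahi23} develop this approach for the group
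Lasso and its variants. Randomization changes the estimator, and it removes the constraint
$S\in\row(X)$ that makes the case $p>n$ difficult. In the other direction, \citet{Ewald20} allow
any design, for the Lasso. They give densities at full column rank, and otherwise express the
probability that the solution set meets a given set as the probability of a corresponding set of
values of $X^\T\veps$.

\subsection{Contributions of this work}

We work with the single vector $\hzeta=\beta^{\,}\!\!\!\hat{\phantom{\beta}}+S$, from which the
proximal map of $P$ recovers both terms. Our main result, Theorem~\ref{thm:main}, gives its
density by one formula, for all $n$ and $p$ and with no randomization or ridge term, in each of
the following cases:
\begin{enumerate}
\item[(a)] $X$ is arbitrary, $P$ is a polyhedral function plus a sum of $\ell_\alpha$-norms of
linear maps, and $\hbeta$ is an extreme point of the solution set. This includes \eqref{eq:block}
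for all $\alpha\in[1,\infty]$.
\item[(b)] $X$ is arbitrary, $P$ is semialgebraic or, more generally, definable, and $\hbeta$ is the
solution of least Euclidean norm. This includes the nuclear norm.
\item[(c)] $X$ lies outside a Lebesgue null set and $P$ is any closed convex function with
$\dim(\argmin P)<n$. This includes every norm.
\end{enumerate}
The null set in (c) cannot be dropped, because a density may fail to exist on it
(Proposition~\ref{prop:sharp}). For the block Lasso, Theorem~\ref{thm:block} gives the density in
the coordinates of Zhou and Min, with an explicit Jacobian and without (i), (ii), (iii) or
uniqueness. Section~\ref{sec:app} contains two applications: an exact post-selection pivot, and
a closed-form Lebesgue density for $\hzeta$ and for the de-biased estimator under a Gaussian design.

Several ingredients are borrowed. The coordinate $\hbeta+S$ is the parameterization of
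\citet{Minty62}. Describing an estimator through the intensity of the roots of its estimating
equation is the approach of \citet{Skovgaard90} for smooth contrasts. Our notion of a regular
solution is a form of the restricted positive definiteness that \citet{Vaiter17} use, along with
o-minimal geometry, to compute degrees of freedom. Other sources are cited where they are used.

We write $\N_J=\{1,\ldots,J\}$, $\|\cdot\|$ for the Euclidean norm, and $\calH^k$ for
$k$-dimensional Hausdorff measure, which is surface measure on a $k$-manifold and counting measure
when $k=0$. For a matrix $M$, $\row(M)$ and $\nul(M)$ are its row space and null space, $M_A$
consists of the columns in $A$, and $M_{(j)}$ of the columns in block $j$. An empty matrix has
determinant one, and $\dim\varnothing=-1$. Proofs are collected in the appendices.

\section{The Basic Idea}

Without uniqueness, the optimality conditions no longer define a bijection between the noise and
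the augmented estimator. We will invert them locally, near a class of solutions that we call
regular, and then show that regular solutions exist.

\subsection{The KKT conditions}

Put $\Psi=X^\T X/n$ and $d=\rank(X)$. Let the columns of $O\in\R^{n\times d}$ be an orthonormal
basis of the column space of $X$, with $O=\I$ if $d=n$, and set
\[
B=O^\T X/\sqrt n\in\R^{d\times p},\qquad \xi=O^\T\veps/\sqrt n\in\R^d .
\]
Then $B$ has full row rank, $B^\T B=\Psi$, and $\xi$ has a density, which we call $g$. The
Karush--Kuhn--Tucker (KKT) conditions, necessary and sufficient for \eqref{eq:program}, read
\begin{equation}\label{eq:KKT}
\Psi(\hbeta-\beta_0)+\lambda S=B^\T\xi,\qquad S\in\partial P(\hbeta).
\end{equation}
Since the loss is strictly convex in $X\beta$, all solutions have the same fit $X\hbeta$, and hence
the same $S=X^\T(y-X\hbeta)/(n\lambda)$.

Define
\[
b(z)=\argmin_{x\in\R^p}\left\{\tfrac12\|z-x\|^2+P(x)\right\},\qquad s(z)=z-b(z).
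\]
Both maps are $1$-Lipschitz, and $z\mapsto(b(z),s(z))$ is a bijection from $\R^p$ onto the graph of
$\partial P$ with inverse $(b,s)\mapsto b+s$ \citep{Minty62}. We therefore call
$\hzeta=\hbeta+S$ an \emph{augmented solution}. Put
\[
\Phi(z)=\Psi\{b(z)-\beta_0\}+\lambda s(z),\qquad H(z)=(BB^\T)^{-1}B\,\Phi(z).
\]
By \eqref{eq:KKT}, a point $z$ is an augmented solution if and only if
\begin{equation}\label{eq:KKTz}
s(z)\in\row(X)\quad\text{and}\quad H(z)=\xi.
\end{equation}

Two obstacles stand in the way of a change of variables. First, \eqref{eq:KKTz} may have a
continuum of roots. Second, although $b$ is differentiable almost everywhere, for $d<p$ the first
condition typically confines $z$ to a null set, on which $b$ might be nowhere differentiable.

\subsection{Regular solutions}

To deal with the second obstacle, we allow derivatives taken along subsets.

\begin{definition}\label{def:lin}
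A \emph{linearization} of $P$ consists of countably many disjoint Borel sets $R_k\subset\R^p$ and a
Borel map $D$ from $R=\bigcup_kR_k$ to symmetric matrices with $0\preceq D\preceq\I$, such that for
every $z\in R_k$,
\begin{equation}\label{eq:lin}
b(z')-b(z)=D(z)(z'-z)+o(\|z'-z\|)\quad\text{as $z'\to z$ within $R_k$}.
\end{equation}
A point $z$ is \emph{regular} if $z\in R$ and the matrix
\[
M(z)=\Psi D(z)+\lambda\{\I-D(z)\}
\]
is invertible. A solution $\hbeta$ is regular if $\hbeta+S$ is.
\end{definition}

\begin{lemma}\label{lm:M}
For $z\in R$ we have $\det M(z)\geq0$, and $z$ is regular if and only if
$\nul(X)\cap\nul\{\I-D(z)\}=\{0\}$. In particular, regularity does not depend on $\lambda$.
\end{lemma}

We use two constructions. By a \emph{stratification} we mean a finite family of disjoint embedded
$C^2$ manifolds $C_k\subset\R^p$, on each of which $P$ is finite and $C^2$. They need not cover the
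domain of $P$.

\begin{lemma}\label{lm:lin}
Each of the following is a linearization.
\begin{enumerate}
\item[(i)] The single set $R$ on which $b$ is differentiable, with $D=\nabla b$. Here
$\R^p\setminus R$ is null.
\item[(ii)] The sets $R_k=b^{-1}(C_k)$ of a stratification, with
\begin{equation}\label{eq:D}
D(z)=V(V^\T V+\Lambda)^{-1}V^\T .
\end{equation}
Here $\psi$ is any local $C^2$ parameterization of $C_k$ with $\psi(x)=b(z)$, $V=\nabla\psi(x)$, and
$\Lambda$ is the Hessian at $x$ of $P\circ\psi-\la s(z),\psi\ra$. Moreover, $\Lambda\succeq0$ and
$\nul(\I-D)=V\nul(\Lambda)$.
\end{enumerate}
\end{lemma}

Many penalties used for group inference have an explicit stratification. Call $P$ a
\emph{composite block penalty} if
\begin{equation}\label{eq:composite}
P(\beta)=P_0(\beta)+\sum_{j=1}^J\|L_j\beta\|_{\alpha_j},\qquad 1<\alpha_j<\infty,\quad J\geq0,
\end{equation}
where the $L_j$ are arbitrary matrices, and $P_0$ is a maximum of finitely many affine functions on
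a nonempty polyhedron and $+\infty$ outside it. Norms with $\alpha\in\{1,\infty\}$ are absorbed
into $P_0$. This class contains the block Lasso, the sparse and overlapping group Lasso, the
generalized Lasso, SLOPE and isotropic total variation. The \emph{pattern} of a point $b$ in the
domain records which affine functions attain the maximum, which constraints are tight, and the
signs of the entries of every $L_jb$. The points with a given pattern form a \emph{cell}. A cell
is defined by linear equations and strict linear inequalities, and $P$ is smooth on it, so the cells
form a stratification. In \eqref{eq:D} we may then take for $V$ an orthonormal basis of the
directions in the cell, and $\Lambda$ is the Hessian of $P$ in these directions.

\begin{theorem}\label{thm:regular}
\leavevmode
\begin{enumerate}
\item[(a)] Let $P$ be a composite block penalty, linearized by its cells. For all $X$, $y$ and
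$\lambda$, the regular solutions are exactly the extreme points of the solution set.
\item[(b)] Let $P$ be definable in an o-minimal structure over the real field, for instance
semialgebraic. For every $X$ there is a stratification such that, for all $y$ and $\lambda$ for which
a solution exists, the solution of least Euclidean norm is regular and no other solution is.
\item[(c)] Let $\dim(\argmin P)<n$ and take $D=\nabla b$. There is a Lebesgue null set
$\mathcal N_P\subset\R^{n\times p}$ such that, for every $X\notin\mathcal N_P$, every $\lambda$ and
almost every $y$, there is at most one solution, and any solution is regular and has a nonzero
residual.
\end{enumerate}
\end{theorem}

For polyhedral penalties and sums of Euclidean norms, the existence of a regular solution, which
follows from (a) when extreme points exist, is essentially due to \citet{Vaiter17}. Uniqueness for
generic designs is familiar for polyhedral penalties \citep{Tibshirani13,Ali19,Schneider22}. It
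appears in (c) only as a by-product. What we need from (c) is that $\hzeta$ avoids the points where
$b$ is not differentiable or $M$ is singular.

\section{Estimator Augmentation}

Throughout this section, a linearization of $P$ is fixed and $X$ is any nonzero matrix.

\subsection{Sample space}

Let the columns of $Q\in\R^{p\times(p-d)}$ be an orthonormal basis of $\nul(X)$. By
\eqref{eq:KKTz} and Lemma~\ref{lm:M}, the regular augmented solutions range over
\[
\Omega=\left\{z\in R:\ Q^\T s(z)=0,\ \det M(z)>0\right\}.
\]
This Borel set does not depend on $\beta_0$, $\lambda$ or $g$. It need not be a manifold, so we use
$\calH^d$ as the reference measure.

\subsection{A piecewise bijective mapping}

The map $H:\Omega\to\R^d$ need not be injective. The following lemma takes the place of global
bijectivity.

\begin{lemma}\label{lm:pieces}
The set $\Omega$ is a countable disjoint union of Borel sets $E_i$, each of which $H$ maps
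injectively onto a Borel set. The inverse of $H|_{E_i}$ extends to a Lipschitz map
$\zeta_i:\R^d\to\R^p$, and
\begin{equation}\label{eq:dzeta}
\nabla\zeta_i(x)=M(\zeta_i(x))^{-1}B^\T\quad\text{for almost every }x\in H(E_i).
\end{equation}
\end{lemma}

\subsection{Joint density}

For $z\in\Omega$, with $D=D(z)$, define
\begin{equation}\label{eq:f}
f(z)=g(H(z))\,\Delta(z),\qquad
\Delta(z)=\frac{\det\{\Psi D+\lambda(\I-D)\}}
{\lambda^{p-d}\,\big[\det(BB^\T)\,\det\{Q^\T(\I-D)^2Q\}\big]^{1/2}} .
\end{equation}
The proof of the next theorem shows that the denominator is positive on $\Omega$.

\begin{theorem}\label{thm:main}
Fix $n,p\geq1$, $X\neq0$, $\beta_0\in\R^p$ and $\lambda>0$. For every linearization of $P$ and every
Borel function $h\geq0$,
\begin{equation}\label{eq:main}
\E\sum_{z}h(z)=\int_\Omega h(z)f(z)\,\calH^d(dz),
\end{equation}
where the sum runs over the regular augmented solutions. In particular, with the linearizations of
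Theorem~\ref{thm:regular}, the following hold whenever the indicated $\hbeta$ exists almost surely.
\begin{enumerate}
\item[(a)] Let $P$ be a composite block penalty and $\hbeta$ an extreme point of the solution set,
chosen by any Borel function of $X^\T y$. For every $X$, $\hzeta$ has $\calH^d$-density $f$ on the
set $\Omega^*$ of those $z\in\Omega$ that the rule selects when $\xi=H(z)$.
\item[(b)] Let $P$ be definable and $\hbeta$ the solution of least norm. For every $X$, $\hzeta$
has $\calH^d$-density $f$ on $\Omega$.
\item[(c)] Let $\dim(\argmin P)<n$ and let $\hbeta$ be any solution. For every
$X\notin\mathcal N_P$, $\hzeta$ has $\calH^d$-density $f$ on $\Omega$.
\end{enumerate}
\end{theorem}

Existence is automatic when $P$ is a norm, because the solution set is then nonempty and compact.
In cases (a) and (c), evaluating $f$ requires only $b(z)$ and $D(z)$, and no parameterization of
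$\Omega$. The formula also identifies the exact role of uniqueness.

\begin{corollary}\label{cor:mass}
Let $P$ be a composite block penalty, and suppose the solution set is nonempty and bounded for
every $y$. Then $\int_\Omega f\,d\calH^d$ is the expected number of extreme solutions. It equals one
if and only if the solution is almost surely unique.
\end{corollary}

For the block Lasso \eqref{eq:block} with $1<\alpha<\infty$, the selection rule can be made explicit.
Following \citet{ZhouMin17}, we use the block norms $\hgamma_j=\|\hbeta_{(j)}\|_\alpha$, the active
set $\calA=\{j:\hgamma_j>0\}$, the conjugate exponent $\alpha^*$, and the function
$\eta(x)=\sgn(x)|x|^{\alpha^*-1}$, applied coordinatewise. We adopt the convention $\eta'(0)=1$ for
every $\alpha$. Write $S=B^\T\hu$, which determines $\hu\in\R^d$. For $u\in\R^d$, put
\[
\bar s_j=B_{(j)}^\T u/w_j,\qquad N_j(u)=B_{(j)}\eta(\bar s_j),\qquad
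G_j(u)=w_j^{-1}B_{(j)}\diag\{\eta'(\bar s_j)\}B_{(j)}^\T,
\]
and let $N(u)=[N_1|\cdots|N_J]\in\R^{d\times J}$,
\[
\calK=\{u:\|\bar s_j\|_{\alpha^*}\leq1\text{ for all }j\},\qquad
\calE(u)=\{j:\|\bar s_j\|_{\alpha^*}=1\}.
\]
For $A\subset\N_J$, let $\calM_A$ be the set of $u\in\calK$ with $A\subset\calE(u)$ for which the
system
\begin{equation}\label{eq:lex}
N(u)v=0,\qquad v_j=0\ \text{ for }j\notin\calE(u),\qquad v_j\geq0\ \text{ for }j\notin A
\end{equation}
has no solution $v\neq0$ whose first nonzero entry is negative. On $\calM_A$ the matrix $N_A$ has
full column rank, since otherwise some $v\neq0$ and its negative would both satisfy \eqref{eq:lex}.
Let the columns of $T=T(A,u)$ be an orthonormal basis of $\nul(N_A^\T)$.

\begin{theorem}\label{thm:block}
Let $X\neq0$ and the block sizes be arbitrary, and let $1<\alpha<\infty$. Let $\hbeta$ be the block
Lasso solution for which $(\hgamma_1,\ldots,\hgamma_J)$ is lexicographically smallest. Then
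$|\calA|\leq d$ and $\hu\in\calM_\calA$, and for $r\in(0,\infty)^A$ and $u\in\calM_A$,
\begin{equation}\label{eq:blockdensity}
\Prob(\hgamma_A\in dr,\ \hu\in du,\ \calA=A)
=g(N_Ar+\lambda u-B\beta_0)\,\Delta_A(r,u)\,dr\,\calH^{d-|A|}(du),
\end{equation}
where
\begin{equation}\label{eq:blockjac}
\Delta_A(r,u)=\det(N_A^\T N_A)^{1/2}\,\det\Big(\lambda\I+\sum_{j\in A}r_j\,T^\T G_jT\Big).
\end{equation}
\end{theorem}

Condition \eqref{eq:lex} does not involve $r$. The sample space for a given active set is thus
still a product $(0,\infty)^A\times\calM_A$, even when solutions are not unique.

\begin{remark}
Theorem~\ref{thm:block} contains Theorem~3.3 of \citet{ZhouMin17}. Under their assumptions,
$d=n$, $B=X/\sqrt n$, and the solution is always unique, so \eqref{eq:lex} excludes nothing. Their
subgradient has blocks $\bar s_j$, and their differential form is \eqref{eq:blockdensity} written in
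local coordinates on $\calM_A$. For the design of their Example~1, for instance,
\eqref{eq:blockjac} gives $\Delta_{\{1\}}=\lambda+r_1$ and $\Delta_{\{2\}}=\sqrt2\,\lambda$. The
elements of arc length are $ds_1/|s_2|$ and $\sqrt2\,ds_1$, and their Jacobians follow.
\end{remark}

\subsection{Examples}

\begin{example}[Overlapping groups]\label{ex:cycle}
Take four orthogonal predictors and the groups $\{1,2\}$, $\{2,3\}$, $\{3,4\}$, $\{4,1\}$, fitted by
duplicating columns as in \citet{Obozinski11}. Thus $n=4$, $p=8$, $\alpha=2$, $w_j=1$, and
$B=[e_1\,e_2\,|\,e_2\,e_3\,|\,e_3\,e_4\,|\,e_4\,e_1]$ in terms of the unit vectors of $\R^4$. With
indices taken modulo four, $N_j=u_je_j+u_{j+1}e_{j+1}$ and $G_j$ is the projection onto
coordinates $j$ and $j+1$. All four groups belong to $\calE(u)$ on the arcs
\[
|u_1|=|u_3|,\qquad|u_2|=|u_4|,\qquad u_1^2+u_2^2=1,\qquad u_1u_2\neq0 .
\]
There, $\nul(N)$ is spanned by $(1,-1,1,-1)$, so \eqref{eq:lex} excludes exactly the sets
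$A\supset\{1,3\}$. The remaining sets of size three are $\{1,2,4\}$ and $\{2,3,4\}$. For both,
$\det(N_A^\T N_A)=1-u_1^4-u_2^4=2u_1^2u_2^2$, and $T$ is proportional to
$(1/u_1,-1/u_2,1/u_3,-1/u_4)$, so that $T^\T G_jT=1/2$. Hence
\[
\Delta_A(r,u)=\sqrt2\,|u_1u_2|\Big(\lambda+\frac12\sum_{j\in A}r_j\Big).
\]
Under Gaussian errors these arcs carry positive probability. On this event the solution set is a
segment, because $r$ can be moved in the direction $(1,-1,1,-1)$. Summing over all four sets of size
three would count the event twice, once for each endpoint.
\end{example}

\begin{example}[Polyhedral and nuclear norms]
If $P$ is polyhedral, then $\Lambda=0$ and $D=VV^\T$ is the projection onto the directions of the
cell. For a cell of dimension $k$, the numerator in \eqref{eq:f} is
$\lambda^{p-k}\det(V^\T\Psi V)$. This covers the block Lasso with $\alpha\in\{1,\infty\}$ for every
design. If $P$ is the nuclear norm, then $b$ soft-thresholds singular values at one. For almost
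every design, \eqref{eq:f} holds with $D$ the ordinary derivative of this map. For the remaining
designs, case (b) applies.
\end{example}

\section{Applications in Statistical Inference}\label{sec:app}

\subsection{Inference after group selection}

By Theorem~\ref{thm:block}, the conditional law of $\hgamma_\calA$ given $(\calA,S)$ lives on an
orthant and has density proportional to \eqref{eq:blockdensity}. Since $\log\det$ is concave on
positive definite matrices, this law is log-concave whenever $g$ is. For Gaussian errors it yields
an exact pivot. On the event $\{\calA=A\}$, with $N_A=N_A(\hu)$, define
\[
\theta=(N_A^\T N_A)^{-1}N_A^\T B\beta_0\in\R^A .
\]
These are the coefficients in the regression of the mean $X\beta_0$ on the selected group
directions $X_{(j)}\hbeta_{(j)}/\hgamma_j$, $j\in A$. Fix $j\in A$, let $\kappa$ be the column of
$(N_A^\T N_A)^{-1}$ indexed by $j$, and put
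\[
k(x)=\Delta_A(\hgamma_A+x\kappa,\hu)\,
\exp\left[-\frac{n}{2\sigma^2}\left\{\kappa_jx^2+2x(\hgamma_j+\lambda\kappa^\T w_A-\theta_j)\right\}\right]
\]
on the interval where $\hgamma_A+x\kappa\in(0,\infty)^A$, and $k(x)=0$ elsewhere.

\begin{corollary}\label{cor:pivot}
In the setting of Theorem~\ref{thm:block}, let $\veps\sim\mathcal N_n(0,\sigma^2\I)$. Given $\calA=A$
and $S$, the ratio $\int_{-\infty}^0k(x)\,dx\big/\int_{-\infty}^\infty k(x)\,dx$ is uniformly
distributed on $(0,1)$. It is strictly decreasing in $\theta_j$.
\end{corollary}

For known $\sigma$, inverting the pivot gives an exact two-sided confidence interval for $\theta_j$
on every design. When all blocks are singletons, $\Delta_A$ is constant in $r$ and the pivot is the
truncated normal pivot of \citet{Lee16}, whose conditioning argument we follow. Conditioning on the
group directions and the subgradient is the device of \citet{Panigrahi23} in the randomized
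problem. \citet{Yang16} give an exact pivot without randomization for a different target, with a
truncation region that has to be found numerically.

\subsection{A de-biased approach}

Now let the rows of $X$ be independent $\mathcal N_p(0,\Sigma)$ vectors with $\Sigma\succ0$, and let
$\veps\sim\mathcal N_n(0,\sigma^2\I)$ be independent of $X$. In this setting \citet{ZhouMin17} study
by simulation the de-biased estimator
\[
\hat b=\hbeta+\Sigma^{-1}X^\T(y-X\hbeta)/n=\hbeta+\lambda\Sigma^{-1}S .
\]
Averaging over $X$ removes the constraint $S\in\row(X)$, and the average can be computed exactly.
Put $\tau=n\lambda$ and $\nu=(n-p)/2$. At a point $z$ where $b$ is differentiable, write $b=b(z)$,
$s=s(z)$, $D=\nabla b(z)$, $\delta=\beta_0-b$, and
\[
\sigma_b^2=\sigma^2+\delta^\T\Sigma\delta,\qquad
\Sigma_b=\Sigma-\frac{\Sigma\delta\delta^\T\Sigma}{\sigma_b^2},\qquad
a=\tau\left(s^\T\Sigma^{-1}s+\frac{\la s,\delta\ra^2}{\sigma^2}\right)^{1/2}.
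\]
Define $c_0=c_0(z)$ and $c_1=c_1(z)$ by
\begin{equation}\label{eq:c}
c_0+c_1\omega=\Big(1+\frac{\partial}{\partial x}\Big)^{n-1}
\det\left\{(x\Sigma_b+\omega\tau^2ss^\T)D+\tau(\I-D)\right\}\Big|_{x=0}.
\end{equation}
The determinant is affine in $\omega$ because $ss^\T D$ has rank at most one. The operator in
\eqref{eq:c} replaces each power $x^k$ by the falling factorial $(n-1)_k=(n-1)\cdots(n-k)$.

\begin{theorem}\label{thm:gauss}
Let $n,p\geq1$. Suppose that $\dim(\argmin P)<n$ and that \eqref{eq:program} has a solution almost
surely, as is the case for every norm. Then $(\hzeta,\|y-X\hbeta\|^2)$ has the Lebesgue density
\begin{equation}\label{eq:gauss}
\varpi(z,t)=\frac{c_*}{\sigma_b^{\,n-1}}\;t^{\nu-1}\Big(c_0+\frac{c_1}{t}\Big)
\exp\left\{\frac{\tau\la s,\delta\ra}{\sigma^2}-\frac{t}{2\sigma^2}-\frac{a^2}{2t}\right\}
\end{equation}
on $\R^p\times(0,\infty)$, where
$c_*^{-1}=2^{n/2}\Gamma(n/2)(2\pi)^{p/2}\sigma(\det\Sigma)^{1/2}$. Wherever $s\neq0$, the density of
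$\hzeta$ is
\begin{equation}\label{eq:bessel}
\varpi(z)=\frac{2c_*}{\sigma_b^{\,n-1}}\,e^{\tau\la s,\delta\ra/\sigma^2}
\left\{c_0(\sigma a)^{\nu}K_\nu(a/\sigma)+c_1(\sigma a)^{\nu-1}K_{\nu-1}(a/\sigma)\right\},
\end{equation}
with $K_\nu$ the modified Bessel function of the second kind. The map
$F(z)=b(z)+\lambda\Sigma^{-1}s(z)$ is a bijection of $\R^p$, and the density of $\hat b$ at $F(z)$ is
\[
\varpi(z)\,\det\Sigma\,\big/\det\{\Sigma D+\lambda(\I-D)\}.
\]
\end{theorem}

For the Lasso, let $A$ be the support of $b$ and $k=|A|$. Then \eqref{eq:c} gives
\[
c_0=\tau^{p-k}(n-1)_k\det(\Sigma_b)_{AA},\qquad
c_1=\tau^{p-k+2}(n-1)_{k-1}\,s_A^\T\adj\{(\Sigma_b)_{AA}\}s_A,
\]
with $c_1=0$ if $k=0$. Both vanish for $k>n$, as they must. For $P=0$ and $p<n$, integrating
\eqref{eq:gauss} over $t$ returns the multivariate $t$ law of least squares, with $n-p+1$ degrees of
freedom.

Normal approximations for de-biased estimators under Gaussian designs are given by
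\citet{Celentano23} and \citet{BellecZhang23}, and \citet{Asgari25} use the Kac--Rice formula to study
smooth empirical risks asymptotically. The closest exact result is that of
\citet{Bellec25,Bellec26}. For strongly convex penalties, he shows that the conditional law of the
design, given the estimator, the fit and the subgradient, is a Gaussian law tilted by a determinant.
The same kind of determinant appears in our proof. Theorem~\ref{thm:gauss} integrates it out to give
the law of the estimator itself, and it does not need strong convexity.

\section{Discussions}

\subsection{The exceptional designs}

Cases (a) and (b) of Theorem~\ref{thm:main} restrict the penalty, while case (c) excludes a null set
of designs. Some restriction of one kind or the other is necessary, whatever formula is proposed for
the density.

\begin{proposition}\label{prop:sharp}
Let $n=1$, $p=3$, $X=(1,0,0)$, $\lambda=1$, and let $\veps$ be Gaussian. There is a closed convex
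penalty with a unique minimizer such that \eqref{eq:program} has a unique solution for every $y$, but
$\hzeta$ has no density with respect to $\calH^1$.
\end{proposition}

\subsection{Concluding remarks}

General position and uniqueness are not needed for estimator augmentation. It is enough to invert the
KKT conditions near one suitably chosen solution, and the penalty then enters the Jacobian only
through the matrix $D$. Some limitations remain. The stratification in case (b) comes from a cell
decomposition theorem and is not explicit, and neither is the null set in case (c). We have treated
only the squared loss. Finally, we have not studied how fast Monte Carlo algorithms mix on $\Omega$.

\section*{\hfil Appendix\hfil}
\appendix

We use the area formula in the following form \citep[3.2.5]{Federer69}. If $F$ is a locally
Lipschitz map from an open subset of $\R^k$ to $\R^m$, $k\leq m$, and $h\geq0$ is Borel, then
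\begin{equation}\tag{AF}\label{eq:area}
\int h(x)\det\{\nabla F(x)^\T\nabla F(x)\}^{1/2}\,dx=\int\sum_{x\in F^{-1}(z)}h(x)\,\calH^k(dz).
\end{equation}
In particular, when $k=m$, the points where $F$ is not differentiable or $\nabla F$ is singular have
a null image. Passing to charts extends \eqref{eq:area} to $C^1$ maps on $C^1$ manifolds.

\section{Regular Solutions}

\subsection{Auxiliary lemmas}

\begin{proof}[Proof of Lemma~\ref{lm:M}]
The argument applies to any $\Psi\succeq0$. If $Mv=0$, then
\[
0=\la Dv,Mv\ra=\la Dv,\Psi Dv\ra+\lambda\la v,D(\I-D)v\ra .
\]
Both terms are nonnegative, so $\Psi Dv=0$. Then $Mv=0$ gives $Dv=v$, and hence $\Psi v=0$. The
converse is immediate, so $\nul(M)=\nul(\Psi)\cap\nul(\I-D)$, and $\nul(\Psi)=\nul(X)$.

It follows that $(\Psi+\epsilon\I)tD+\lambda(\I-tD)$ is invertible for all $\epsilon>0$ and
$t\in[0,1]$. Its determinant is positive at $t=0$, and therefore at $t=1$. Let $\epsilon\downarrow0$.
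\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:lin}]
(i) The map $b$ is $1$-Lipschitz and is the gradient of the convex function
$z\mapsto\sup_x\{\la z,x\ra-\|x\|^2/2-P(x)\}$. Wherever $\nabla b$ exists, it is therefore symmetric
with eigenvalues in $[0,1]$. The set of such points and the derivative are Borel, and the complement
is null by Rademacher's theorem.

(ii) Write $(b,s)=(b(z),s(z))$ and $\varphi_s=P\circ\psi-\la s,\psi\ra$. Since $s\in\partial P(b)$,
the point $x$ minimizes $\varphi_s$, so $\nabla\varphi_s(x)=0$ and $\Lambda\succeq0$. Hence
$0\preceq D\preceq V(V^\T V)^{-1}V^\T\preceq\I$. Because $x$ is a critical point, a change of
parameterization replaces $(V,\Lambda)$ by $(VL,L^\T\Lambda L)$ with $L$ invertible, which leaves $D$
unchanged. Working in a fixed chart then shows that $D$ is continuous on $R_k$.

Let $z'\to z$ in $R_k$, with $b'=b(z')=\psi(x')$ and $s'=s(z')$. Both $\|x'-x\|$ and $\|s'-s\|$ are
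$O(\|z'-z\|)$. The identity $\nabla\varphi_{s'}(x')=0$ says that
$\nabla\varphi_s(x')=\nabla\psi(x')^\T(s'-s)$. Thus, up to terms that are $o(\|z'-z\|)$,
\[
\Lambda(x'-x)=V^\T(s'-s),\qquad V(x'-x)=b'-b .
\]
Multiplying the second relation by $V^\T$ and adding gives $(V^\T V+\Lambda)(x'-x)=V^\T(z'-z)$ to the
same order, which proves \eqref{eq:lin}. Finally, $Dv=v$ holds if and only if $v=Vc$ with
$(V^\T V+\Lambda)c=V^\T Vc$, that is, with $\Lambda c=0$.
\end{proof}

The next lemma treats the design as a variable. For $e\in\R^n\setminus\{0\}$, let the columns of
$U(e)\in\R^{n\times(n-1)}$ be an orthonormal basis of $e^\perp$. Such a basis can be chosen smoothly
near any $e$. We therefore partition $\R^n\setminus\{0\}$ into countably many Borel sets, on each of
which $U$ is the restriction of a smooth choice on an open set, and we apply \eqref{eq:area} to each
set separately. With $\tau=n\lambda$, $q\in\R^p$ and $Y\in\R^{(n-1)\times p}$, define
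\[
\mathsf X(q,e,Y)=\frac{eq^\T}{\|e\|^2}+U(e)Y,\qquad
\Xi(z,e,Y)=\big(X,\ e+Xb(z)\big)\quad\text{with }X=\mathsf X(\tau s(z),e,Y).
\]
For a smooth choice of $U$, the map $\Xi$ is locally Lipschitz between spaces of the same dimension
$np+n$.

\begin{lemma}\label{lm:Xi}
The points of $\Xi^{-1}(X,y)$ correspond one to one with the augmented solutions $z$ for the data
$(X,y)$ that have $e=y-Xb(z)\neq0$. Wherever $D=\nabla b(z)$ exists,
\[
|\det\nabla\Xi(z,e,Y)|=\|e\|^{-p}\det\{X^\T XD+\tau(\I-D)\}.
\]
\end{lemma}

\begin{proof}
For fixed $e$, the map $X\mapsto(X^\T e,U(e)^\T X)$ is a linear bijection with inverse
$\mathsf X(\cdot,e,\cdot)$. Its determinant has absolute value $\|e\|^p$, because $[e/\|e\|\mid U(e)]$ is
orthogonal. The KKT conditions say that $X^\T e=\tau s(z)$, and the first claim follows.

Fix a point $z_0$ of differentiability and put $b_0=b(z_0)$. The map
\[
\Pi(X,y)=\big(X^\T e',\ e',\ U(e')^\T X\big),\qquad e'=y-Xb_0,
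\]
is locally smooth, with Jacobian $\|e'\|^p$ in absolute value. The first component of $\Pi\circ\Xi$
is $\tau s(z)+X^\T X\{b(z)-b_0\}$, and its derivative in $z$ at $z_0$ is $\tau(\I-D)+X^\T XD$.
Moreover, $\Pi\circ\Xi(z_0,e,Y)=(\tau s(z_0),e,Y)$ for all $(e,Y)$. Hence $\nabla(\Pi\circ\Xi)$ is
block triangular at $z_0$, with diagonal blocks $X^\T XD+\tau(\I-D)$ and $\I$. The determinant of the
first block is nonnegative by Lemma~\ref{lm:M}, and the chain rule finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regular}}

\emph{Part (a).} Let $b$ be a solution, $C$ its cell, and $\mathcal T$ the space of directions in
$C$. By Lemmas~\ref{lm:M} and \ref{lm:lin}, $b$ fails to be regular if and only if there is a vector
$v\neq0$ with
\begin{equation}\label{eq:flat}
v\in\mathcal T,\qquad Xv=0,\qquad\frac{d^2}{dt^2}P(b+tv)\Big|_{t=0}=0 .
\end{equation}

Suppose that such a $v$ exists. Fix $j$ and put $x=L_jb$, $x'=L_jv$ and $\alpha=\alpha_j$. Since
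$v\in\mathcal T$, the vector $x'$ vanishes off the support of $x$. If $x\neq0$, then
\[
\frac{d^2}{dt^2}\|x+tx'\|_\alpha\Big|_{t=0}
=(\alpha-1)\|x\|_\alpha\Big\{\sum_i m_i\rho_i^2-\Big(\sum_im_i\rho_i\Big)^2\Big\},
\qquad m_i=\frac{|x_i|^\alpha}{\|x\|_\alpha^\alpha},\quad\rho_i=\frac{x'_i}{x_i},
\]
with sums over the support of $x$. The expression in braces is a variance. As $P_0$ is affine on
$C$, \eqref{eq:flat} forces every such variance to vanish, so $L_jv$ is a multiple of $L_jb$ for each
$j$. The objective in \eqref{eq:program} is then affine along $b+tv$ for small $|t|$. It is minimal at
$t=0$, hence constant, and $b$ is not extreme.

Conversely, let $b$ lie on an open segment of solutions with direction $v$. The fit is constant on the
segment, so $Xv=0$ and $P$ is constant there. Each convex summand in \eqref{eq:composite} is therefore
affine on the segment. A nonnegative affine function on an open segment vanishes everywhere or
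nowhere. Apply this to $P_0$ minus each of its affine pieces, to the slack of each constraint, and to
each $\|L_j\cdot\|_{\alpha_j}$. The maximizing pieces and the tight constraints are thus constant along
the segment, and each $L_j$ vanishes on all of it or on none of it. In the latter case, equality in the
triangle inequality for the strictly convex norm $\|\cdot\|_{\alpha_j}$ shows that the values of $L_j$
on the segment are positive multiples of one another. So the segment lies in $C$, and $v$ satisfies
\eqref{eq:flat}.

\medskip\emph{Part (b).} Let $\mathcal D$ be the set of $\mu\in\R^n$ for which the minimum of $P$ over
$\{b:Xb=\mu\}$ is finite and attained, and let $\beta^\circ(\mu)$ be the minimizer of least norm. If
\eqref{eq:program} has solutions, with common fit $\mu$, then they are exactly these minimizers, so the
solution of least norm is $\beta^\circ(\mu)$.

The set $\mathcal D$ and the map $(\beta^\circ,P\circ\beta^\circ)$ are definable. By $C^2$ cell
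decomposition \citep[Chapter~7, \S3]{vandenDries98}, the domain of a definable map is a finite
disjoint union of embedded $C^2$ manifolds on each of which the map is $C^2$. Let $\mathcal D_k$ be
these manifolds, and put $C_k=\beta^\circ(\mathcal D_k)$. Since $X\beta^\circ(\mu)=\mu$, the restriction
of $\beta^\circ$ to $\mathcal D_k$ is a $C^2$ embedding with inverse $X$. Hence the $C_k$ form a
stratification, and $X$ is injective on each of their tangent spaces. By Lemma~\ref{lm:lin},
$\nul(\I-D)$ lies in the tangent space, so every solution in $\bigcup_kC_k$ is regular by
Lemma~\ref{lm:M}. Solutions outside this union are not regular, by definition. The only point of the
union with fit $\mu$ is $\beta^\circ(\mu)$.

\medskip\emph{Part (c).} A solution with zero residual has $S=0$, so it minimizes $P$, and
$y\in X(\argmin P)$. For every $X$ this is a null set of $y$, because $\dim(\argmin P)<n$.

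Take $\lambda=1$. By Lemma~\ref{lm:Xi}, if $(X,y)$ has a non-regular solution with nonzero residual,
then $(X,y)=\Xi(z,e,Y)$ at a point where either $z$ belongs to the null set $\R^p\setminus R$ or
$\nabla\Xi$ is singular. By \eqref{eq:area}, these pairs $(X,y)$ form a null set. Fubini's theorem gives
a null set $\mathcal N_P$ such that, for $X\notin\mathcal N_P$ and almost every $y$, all solutions at
$\lambda=1$ are regular.

Now fix $X\notin\mathcal N_P$ and any $\lambda>0$. Consider the pairs $(b,u)\in\R^p\times\R^n$ with
$X^\T u\in\partial P(b)$. For each, $z=b+X^\T u$ is an augmented solution for the response
$y_\lambda=Xb+n\lambda u$, and every augmented solution at $\lambda$, with its response, arises in this
way. For two such pairs, monotonicity of $\partial P$ gives $\la X(b-b'),u-u'\ra\geq0$, and so
\[
\|y_1-y_1'\|^2\geq\|X(b-b')\|^2+n^2\|u-u'\|^2 .
\]
Thus $y_\lambda$ is a Lipschitz function of $y_1$. Regularity of $z$ does not depend on $\lambda$, so the
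exceptional responses at $\lambda$ lie in a Lipschitz image of the exceptional responses at $1$, and they
form a null set.

Finally, at a regular solution $z$ the map $\Phi$ has the invertible derivative $M(z)$, so $z$ is an
isolated root of $\Phi=B^\T\xi$. The set of roots is a translate of the convex solution set, and must
be a single point. \qed

\section{Remaining Proofs}

\subsection{Proof of Lemma~\ref{lm:pieces}}

By \eqref{eq:lin}, for $z\in R_k$,
\begin{equation}\label{eq:dPhi}
\Phi(z')-\Phi(z)=M(z)(z'-z)+o(\|z'-z\|)\quad\text{as $z'\to z$ within $R_k$}.
\end{equation}
For an integer $m\geq1$, let $\Omega_{k,m}$ be the set of $z\in\Omega\cap R_k$ such that
\[
\|\Phi(z')-\Phi(z)\|\geq\|z'-z\|/m\quad\text{for all }z'\in R_k\text{ with }\|z'-z\|<1/m .
\]
This set is relatively closed in $\Omega\cap R_k$, hence Borel. Since $M$ is invertible on $\Omega$,
\eqref{eq:dPhi} shows that these sets cover $\Omega$. Intersect each $\Omega_{k,m}$ with the cubes of a
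grid of diameter less than $1/m$, and make the resulting sets disjoint. Call them $E_i$.

On each $E_i$ the map $\Phi$ is bi-Lipschitz. So is $H$, because $\Phi=B^\T H$ on $\Omega$. The bounds
extend to the compact closure of $E_i$, on which $H$ is therefore a homeomorphism, so $H(E_i)$ is Borel.
Extend the inverse, one coordinate at a time, to a Lipschitz map $\zeta_i$ on $\R^d$.

Almost every $x\in H(E_i)$ is both a Lebesgue density point of $H(E_i)$ and a point of
differentiability of $\zeta_i$. For such $x$, and for $x'\to x$ within $H(E_i)$, \eqref{eq:dPhi} gives
\[
B^\T(x'-x)=\Phi(\zeta_i(x'))-\Phi(\zeta_i(x))=M(\zeta_i(x))\nabla\zeta_i(x)(x'-x)+o(\|x'-x\|).
\]
At a density point, every unit vector is a limit of directions $(x'-x)/\|x'-x\|$. This proves
\eqref{eq:dzeta}. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:mass}}

Let $z\in\Omega$ and $\bar Q=B^\T(BB^\T)^{-1/2}$, so that $[\bar Q\mid Q]$ is orthogonal. For a positive
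definite matrix $W$, the Schur complement formula gives
$\det(\bar Q^\T W^{-1}\bar Q)=\det(Q^\T WQ)/\det W$. Take $W=MM^\T$, and note that
$Q^\T M=\lambda Q^\T(\I-D)$ because $Q^\T\Psi=0$. We obtain
\[
\det\{B(MM^\T)^{-1}B^\T\}
=\frac{\det(BB^\T)\,\lambda^{2(p-d)}\det\{Q^\T(\I-D)^2Q\}}{(\det M)^2}=\Delta(z)^{-2}.
\]
The left side is positive, so the denominator in \eqref{eq:f} is positive. By \eqref{eq:dzeta},
\[
\det(\nabla\zeta_i^\T\nabla\zeta_i)^{1/2}=1/\Delta(\zeta_i)\quad\text{almost everywhere on }H(E_i).
\]
The regular augmented solutions at $\xi$ are the distinct points $\zeta_i(\xi)$ for which
$\xi\in H(E_i)$. Applying \eqref{eq:area} to each $\zeta_i$,
\[
\E\sum_zh(z)=\sum_i\int_{H(E_i)}h(\zeta_i(x))\,g(x)\,dx
=\sum_i\int_{E_i}h(z)\,g(H(z))\,\Delta(z)\,\calH^d(dz),
\]
which is \eqref{eq:main}.

In cases (b) and (c), Theorem~\ref{thm:regular} shows that almost surely the sum in \eqref{eq:main}
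consists of the single term $h(\hzeta)$. In case (a), the rule is a Borel function of $\xi$, so
$\Omega^*$ is Borel. By Theorem~\ref{thm:regular}(a), $\hzeta$ is regular, and it is the only augmented
solution in $\Omega^*$. Apply \eqref{eq:main} to $h\mathbf 1_{\Omega^*}$.

For the corollary, take $h=1$. A nonempty compact convex set is the convex hull of its extreme points,
so it has at least one, and it has exactly one only if it is a singleton. \qed

\subsection{Proof of Theorem~\ref{thm:block}}

By the equality case of H\"older's inequality, $B^\T u\in\partial P(b)$ holds if and only if
$u\in\calK$ and $b_{(j)}=r_j\eta(\bar s_j)$ for all $j$, where $r\geq0$ is supported on $\calE(u)$. In
that case $r_j=\|b_{(j)}\|_\alpha$. The KKT conditions become
\begin{equation}\label{eq:KKTblock}
N(u)r+\lambda u-B\beta_0=\xi .
\end{equation}
For each $\xi$, the vector $u$ is unique and the feasible $r$ form a nonempty compact polytope, which has
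a unique lexicographic minimum.

Let $r$ be feasible with support $A$. If $r'$ is feasible and lexicographically smaller, then $v=r'-r$
solves \eqref{eq:lex} and its first nonzero entry is negative. Conversely, for any such $v$ and small
$\epsilon>0$, the vector $r+\epsilon v$ is feasible and lexicographically smaller. So $r$ is selected if
and only if $u\in\calM_A$. Consequently, the maps
\[
H_A(r,u)=N_A(u)r+\lambda u-B\beta_0,\qquad(r,u)\in(0,\infty)^A\times\calM_A,
\]
together form a bijection from the disjoint union of their domains onto $\R^d$, and its inverse is
$\xi\mapsto(\hgamma_\calA,\hu,\calA)$. Since $N_A$ has full column rank on $\calM_A$, we have
$|\calA|\leq d$.

The set $\calM_A$ is Borel. Indeed, fix a value of $\calE(u)$ and the position of the first nonzero
entry of $v$, normalized to be $-1$. Then \eqref{eq:lex} defines a closed set of pairs $(u,v)$, whose
projection is $\sigma$-compact. Furthermore, $\calM_A$ is contained in
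\[
\calU_A=\{u:\|\bar s_j\|_{\alpha^*}=1\text{ for }j\in A,\ \rank N_A(u)=|A|\}.
\]
The function $u\mapsto\|\bar s_j\|_{\alpha^*}^{\alpha^*}$ is $C^1$, with gradient $\alpha^*N_j/w_j$. Hence
$\calU_A$ is a $C^1$ manifold of dimension $d-|A|$ with tangent space $\nul(N_A^\T)$, and the surface
measure of $(0,\infty)^A\times\calU_A$ is $dr\,\calH^{d-|A|}(du)$.

For $\alpha>2$ the function $\eta$ is not differentiable at zero, so we split $\calM_A$ into finitely many
Borel pieces according to which entries of $B^\T u$ vanish. Given a piece, replace $\eta$ by the identity
function in its vanishing entries. The modified map agrees with $H_A$ over the piece, and it is smooth
on the open set where the other entries of $B^\T u$ are nonzero. At a point over the piece, its differential
along $(0,\infty)^A\times\calU_A$, in orthonormal coordinates, is
\[
\Big[\,N_A\ \Big|\ \Big(\lambda\I+\sum_{j\in A}r_jG_j\Big)T\,\Big],
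\]
in accordance with the convention $\eta'(0)=1$. Multiply on the left by the transpose of the orthogonal
matrix $[N_A(N_A^\T N_A)^{-1/2}\mid T]$. The result is block triangular, with diagonal blocks
$(N_A^\T N_A)^{1/2}$ and $\lambda\I+\sum_jr_jT^\T G_jT$, both positive definite. The Jacobian is therefore
\eqref{eq:blockjac}. Applying \eqref{eq:area} to each piece and summing proves
\eqref{eq:blockdensity}. \qed

\subsection{Proof of Corollary~\ref{cor:pivot}}

Here $\xi\sim\mathcal N_d(0,\sigma^2\I/n)$. For $u\in\calM_A$ and $i\in A$, we have
$N_i^\T u=w_i\la\eta(\bar s_i),\bar s_i\ra=w_i$. By \eqref{eq:blockdensity}, the conditional density of
$\hgamma_A$ on $(0,\infty)^A$ is thus proportional to
\[
\Delta_A(r,u)\exp\left\{-\frac{n}{2\sigma^2}(r-m)^\T N_A^\T N_A(r-m)\right\},\qquad
m=\theta-\lambda(N_A^\T N_A)^{-1}w_A .
\]
Condition further on the line $\hgamma_A+\R\kappa$. At $r=\hgamma_A+x\kappa$, the display is proportional
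to $k(x)$. The ratio in the corollary is therefore the continuous conditional distribution function of the
position on this line, evaluated at the observed position, and so it is uniform. The parameter $\theta_j$
enters $k$ only through the factor $\exp(nx\theta_j/\sigma^2)$, and $k$ is positive on both sides of zero.
This gives strict monotonicity. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}

Let $p_0$ be the joint density of $(X,y)$, and let $\phi(\cdot\,;W)$ be the centered normal density with
covariance $W$. By Theorem~\ref{thm:regular}(c), almost surely there is exactly one solution and its
residual is nonzero. Lemma~\ref{lm:Xi} and \eqref{eq:area} give, for Borel $h\geq0$,
\begin{equation}\label{eq:KR}
\E\,h(\hzeta,\|y-X\hbeta\|^2)=\int h(z,t)\,p_0(X,e+Xb)\,t^{-p/2}\det\{X^\T XD+\tau(\I-D)\}\,dY\,de\,dz,
\end{equation}
where on the right $t=\|e\|^2$ and $X=\mathsf X(\tau s,e,Y)$.

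Fix $z$. Under the model, the entries $e_i$ of $y-Xb=\veps+X\delta$ are independent
$\mathcal N(0,\sigma_b^2)$, and given $e$ the rows of $X$ are independent $\mathcal N_p(e_im,\Sigma_b)$,
with $m=\Sigma\delta/\sigma_b^2$. Multiplying $X-em^\T$ on the left by the orthogonal matrix
$[e/\|e\|\mid U(e)]^\T$ yields the pointwise identity
\[
p_0(X,e+Xb)=\phi(e;\sigma_b^2\I)\;\phi\big(\tau s/\sqrt t-\sqrt t\,m;\Sigma_b\big)
\prod_{i=1}^{n-1}\phi(Y_i;\Sigma_b),
\]
where the $Y_i^\T$ are the rows of $Y$. Also, $X^\T X=\tau^2ss^\T/t+\sum_iY_iY_i^\T$.

We integrate over $Y$ by the rank-one argument of \citet{Marcus15}. For any square matrix $L$ and
$Y_1\sim\mathcal N_p(0,\Sigma_b)$,
\[
\E\det(L+Y_1Y_1^\T D)=\det L+\tr\{\adj(L)\Sigma_bD\}
=\Big(1+\frac{\partial}{\partial x}\Big)\det(L+x\Sigma_bD)\Big|_{x=0}.
\]
Applying this identity $n-1$ times shows that the determinant in \eqref{eq:KR} has mean $c_0+c_1/t$.

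What remains of the integrand, apart from $\phi(e;\sigma_b^2\I)$, depends on $e$ only through $t$. We may
therefore replace $\phi(e;\sigma_b^2\I)\,de$ by the law of $\sigma_b^2\chi^2_n$, which gives
\[
\varpi(z,t)=\frac{t^{n/2-1}e^{-t/(2\sigma_b^2)}}{(2\sigma_b^2)^{n/2}\Gamma(n/2)}\;t^{-p/2}\,
\phi\big(\tau s/\sqrt t-\sqrt t\,m;\Sigma_b\big)\Big(c_0+\frac{c_1}{t}\Big).
\]
The Sherman--Morrison formula gives $\Sigma_b^{-1}=\Sigma^{-1}+\delta\delta^\T/\sigma^2$. Hence
$\det\Sigma_b=(\sigma^2/\sigma_b^2)\det\Sigma$ and $\Sigma_b^{-1}m=\delta/\sigma^2$, and the quadratic
form in the normal density equals
\[
\frac{a^2}{t}-\frac{2\tau\la s,\delta\ra}{\sigma^2}+t\Big(\frac1{\sigma^2}-\frac1{\sigma_b^2}\Big).
\]
This proves \eqref{eq:gauss}. Formula \eqref{eq:bessel} follows from the standard integral
\[
\int_0^\infty t^{\nu-1}\exp\Big(-\frac{t}{2\sigma^2}-\frac{a^2}{2t}\Big)dt=2(\sigma a)^\nu K_\nu(a/\sigma),
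\qquad a>0 .
\]

Finally, $F(z)=x$ holds if and only if $b(z)$ is the unique minimizer of
$\frac12(x-\beta)^\T\Sigma(x-\beta)+\lambda P(\beta)$ and $s(z)=\Sigma\{x-b(z)\}/\lambda$. So $F$ is a
Lipschitz bijection. Its Jacobian is $\det\{\Sigma D+\lambda(\I-D)\}/\det\Sigma$, which is positive by the
proof of Lemma~\ref{lm:M} with $\Sigma$ in place of $\Psi$. Since $\hat b=F(\hzeta)$, the last claim follows
from \eqref{eq:area}. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

Let $\varphi:[0,1]\to\R^2$ be the standard parameterization of the von Koch curve. It is continuous and
satisfies $\|\varphi(t)-\varphi(t')\|\geq c|t-t'|^\gamma$ for some $c>0$, with $\gamma=\log3/\log4<1$.
Define $P$ by taking as its epigraph the convex hull of
\[
\{(t,\varphi(t),x):0\leq t\leq1,\ x\geq t^2\}\subset\R^3\times\R .
\]
This hull is the sum of a compact convex set and a vertical ray, so $P$ is closed, proper and convex. By
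strict convexity of $t^2$, we have $P(\beta)\geq\beta_1^2$, with equality exactly at the points
$(t,\varphi(t))$. In particular, $P$ has the unique minimizer $(0,\varphi(0))$.

It follows that the unique solution of \eqref{eq:program} is $(t,\varphi(t))$, where $t$ minimizes
$(y-t)^2/2+t^2$ over $[0,1]$. For $0<y<3$ we get $t=y/3$ and $S=(2t,0,0)$, so that
$\hzeta=(y,\varphi(y/3))$. On this curve, the map $\hzeta\mapsto y$ is H\"older continuous with exponent
$1/\gamma$.

Suppose that $\hzeta$ had a density with respect to $\calH^1$. The set where the density is positive would
have $\sigma$-finite $\calH^1$ measure and would contain $\hzeta$ almost surely. By H\"older continuity, the
corresponding values of $y$ in $(0,3)$ would form a set of $\sigma$-finite $\calH^\gamma$ measure, which is
Lebesgue null. This contradicts $\Prob(0<y<3)>0$. \qed

\end{document}
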